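# Linear Speedup in Clustered Tabular Reinforcement Learning without Cluster Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that face the same Markov decision process (MDP) can divide the cost of learning it. We study whether they can still do so without knowing which agents share their MDP. Each of $N$ agents interacts with an episodic MDP with $S$ states and $A$ actions, and each MDP is shared by at least an $\alpha$ fraction of the agents. Distinct MDPs may be arbitrarily close or arbitrarily different. Up to factors polynomial in the horizon, $1/\alpha$ and logarithms, we show that $(1+SA/N)/\varepsilon^2+S^2A/\varepsilon$ episodes per agent give every agent an $\varepsilon$-optimal policy for its own MDP. We also obtain total regret $\sqrt{(SA+N)NL}+NS^4A$ over $L$ rounds. Both leading terms are optimal, and the lower-order terms disappear when the dynamics are common and known. With unknown dynamics, a lower-order term is unavoidable: two clusters can force about $S/(\varepsilon N^{3/4})$ episodes per agent. Our algorithm finds a faint difference between clusters on a small random part of the MDP and amplifies it over logarithmically many scales.

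## 1 Introduction

Learning an $\varepsilon$-optimal policy in a tabular MDP takes on the order of $SA/\varepsilon^2$ episodes. Federated reinforcement learning (RL) divides the sampling cost among $N$ agents when their environments are identical (Khodadadian et al., 2022; Woo et al., 2023). A population of users or devices, however, usually contains several types, and the type of an individual is not observed. The standard remedy is to recover the types first and then pool data within each type (Brunskill and Li, 2013). This requires the types to be separated, and its cost grows as they approach each other. We ask: *Can every agent learn its own optimal policy with a linear speedup when the types are unknown and are not separated at all?*

The answer is yes for multi-armed bandits (Lee et al., 2023). To our knowledge, it was open for MDPs, even when the dynamics are known and only the rewards differ.

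**Challenges.** A bandit agent can pull one arm repeatedly, so two agents can be compared on any arm. An agent in an MDP cannot choose its states. Two types may differ substantially in value, yet the difference may be spread over so many rarely visited states that no agent can see it at any one of them. The learner must then find both a policy and a set of states that expose the difference. Our **contributions** are as follows.

- **Optimal speedup.** The leading term of our per-agent sample complexity is $(1+SA/N)/\varepsilon^2$, and that of our total regret is $\sqrt{(SA+N)NL}$ (Theorems 2 and 3). Both rewards and dynamics may depend on the cluster. We assume no separation, reachability or generative model.

- **A search for heterogeneity.** Our main tool splits a group of agents until pooling their data is accurate under every policy (Theorem 1). It uses a number of short measurements that is nearly linear in $SA$.

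- **A limit at low accuracy.** With known dynamics, the speedup is linear for all $\varepsilon$ and all $N\le SA$. With unknown dynamics and constant $\varepsilon$, it can be as small as $N^{3/4}$, up to logarithms (Theorem 5).

Our results are statistical. The algorithm searches over exponentially many sets, and we do not optimize its large polynomial dependence on the horizon, $1/\alpha$ and the logarithms.

**Related Work.** Three lines of work are closest to ours.

- **Clustered bandits.** Pal et al. (2023) and Lee et al. (2023) obtain rates that are additive in the numbers of users and arms. The latter need no separation or incoherence; see also Lu and Zhang (2026). These results concern the single-state case.

- **Multi-task and personalized RL.** Brunskill and Li (2013) require separated MDPs. Zhang and Wang (2021) require all MDPs to be close. Nagaraj et al. (2023) assume shared dynamics and low-rank rewards. Woo et al. (2026) study agents with different rewards, and Wang et al. (2026) study policy evaluation with a shared subspace. In latent MDPs the type is redrawn in every episode, and general guarantees are exponential in the number of types (Kwon et al., 2024).

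- **Techniques we borrow.** Lee et al. (2023) and Kanakeri et al. (2025) separate agents by comparing scalar estimates in epochs of increasing accuracy. Our sort-and-cut rule is that of Lee et al. Products of independent measurements from one task appear in Kong et al. (2020). We also use determinant doubling (Awerbuch and Kleinberg, 2008), log-barrier exploration designs (Li et al., 2024), coarse multiplicative models with policy elimination (Qiao et al., 2022; Zhang et al., 2022), and reference value functions (Sidford et al., 2018). The new ingredients are the multiscale search and the lower bound.

## 2 Problem Formulation

Agent $i\in[N]$ has an MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state $x_1$. Its transition kernels are $P_{i,h}$, and its random rewards lie in $[0,1]$ with means $r_{i,h}$. Randomness is independent across episodes and agents. Write $J_i(\pi)$ for the value of policy $\pi$, and $J_i^*$ for the optimal value.

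A *cell* is a state-action pair $z=(x,a)$, and $d=SA$ is the number of cells. Let $q^\pi_{i,h}(z)$ be the probability that $\pi$ visits $z$ at step $h$ in the MDP of agent $i$. A *cluster* is a maximal set of agents with the same MDP. A *group* is a union of clusters.

**Assumption 1.** Every cluster has at least $\alpha N$ agents, for a known $\alpha>0$.

There are therefore $k\le1/\alpha$ clusters. A server sees all trajectories and adaptively assigns policies to agents. It knows neither the clusters nor the MDPs. In the special case of *known dynamics*, all agents share transition kernels that the server knows.

> **Problem 1 (Clustered RL without separation).** Let $\varepsilon,\delta\in(0,1)$. Using at most $L$ episodes of each agent, return policies $\hat\pi_i$ such that, with probability at least $1-\delta$,
> $$J_i^*-J_i(\hat\pi_i)\le\varepsilon\quad\text{for all } i.$$
> How small can $L$ be?

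In the regret version, every agent plays one episode in each of $L$ rounds. The regret is $\sum_{i,t}(J_i^*-J_i(\pi_{i,t}))$.

Throughout, $C$ denotes a universal constant that may change between uses. For a sufficiently large constant $C_0$, set
$$\kappa=\Big\lceil \frac{C_0H}{\alpha}\ln\frac{2SAHN}{\alpha\varepsilon\delta}\Big\rceil,\qquad \tau=\frac{\varepsilon}{\kappa^{20}}.$$
The notation $\tilde O$ hides a fixed power of $\kappa$. For regret, replace $\varepsilon$ by $1/L$ in the definition of $\kappa$.

## 3 Description of the Algorithm

The central routine, `Refine`, works at one step $h$. It receives a group $G$ and a finite family $\mathcal Q$ of nonnegative vectors on the cells, each with sum at most $1$ and at most $S$ nonzero entries. These vectors stand for the visitation probabilities of deterministic policies. Agent $i$ has an unknown vector $\theta_i\in[0,1]^d$ that depends only on its cluster. The goal is to estimate $\theta_i$ accurately under every $q\in\mathcal Q$.

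**Building intuition.** The following rough calculation is not used in the proofs. Take $w=\sqrt d$ equally likely states with $w$ actions each. In each state, one hidden action has advantage $+\varepsilon$ for one cluster and $-\varepsilon$ for the other. Pooled averages reveal nothing.

A measurement of $\varepsilon^{-2}$ episodes has signal-to-noise ratio $1/w$ at a cell, so detecting variation across agents there takes about $w^2$ measurements. One policy covers $w$ cells. Scanning all cells therefore takes $d^{3/2}$ measurements, which is too many.

However, a random policy already contains about one hidden cell, and inspecting that policy costs only $d$ measurements. Once a fraction $f$ of the hidden cells is known, their sum gives a weak signal of each agent's cluster. By correlating with this signal, another $d$ measurements can search a random fraction $2f$ of all cells. Thus $f$ doubles at cost $d$.

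**Draws and blocks.** A *rate* is a power of two $p\in[\tau/(2S),1]$. A set $F$ of cells is *$p$-feasible* if some $q\in\mathcal Q$ is at least $p$ throughout $F$. In particular, $|F|\le1/p$.

A *draw from $(F,p)$* by agent $i$ is a random vector $Y$. Each $z\in F$ is selected with probability $p$, and in that case $Y=ye_z$, where the label $y\in[0,1]$ has mean $\theta_i(z)$. With the remaining probability, $Y=0$. Lemma 7 implements draws using episodes.

For each rate $p$, greedily form disjoint *blocks* $E_1,E_2,\dots$, where $E_j$ is a largest $p$-feasible set of cells not yet covered. Eventually the blocks are empty. For a power of two $m\le d$, *band $m$* consists of $E_m,\dots,E_{2m-1}$. Block sizes do not increase, so $|E_m|\le d/m$. Hence every $p$-feasible set $W$ inside band $m$ satisfies
$$|W|\le\min\{d/m,\,1/p\}.\tag{1}$$

**Tests and profiles.** A *test* $(F,p,s)$ consists of a $p$-feasible set $F$ and a size cap $s\ge|F|$. We identify it with its *profile*
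$$g(i)=\sqrt{p/s}\,\sum_{z\in F}\theta_i(z),\qquad i\in G.$$
For a draw $Y$ from $(F,p)$, the quantity $(ps)^{-1/2}\sum_{z\in F}Y(z)$ has mean $g(i)$ and second moment at most $1$. A *reading* is the average of $\lceil\tau^{-2}\rceil$ independent copies of it.

Let $I,I'$ be independent uniform agents of $G$, and define
$$\langle g,g'\rangle=\mathbb E\big[(g(I)-g(I'))(g'(I)-g'(I'))\big],\qquad \operatorname{osc}g=\max g-\min g.$$
Modulo constants, profiles lie in a Euclidean space of dimension less than $k$. Assumption 1 gives
$$\|g\|\le\operatorname{osc}g\le\kappa\|g\|.\tag{2}$$
The routine keeps a list of tests $g_1,\dots,g_R$, called *anchors*. We write $\Gamma a=\sum_la_lg_l$.

**Experiments.** An experiment has a collection $\mathcal J$ of blocks of rate $p$, a cap $s$, a size $n$ and a tolerance $\eta$. Its *candidates* are all tests $(F,p,s)$ with $F\subseteq\bigcup\mathcal J$. To read all candidates at once, take each draw from a uniformly chosen block of $\mathcal J$ and multiply it by $|\mathcal J|$. The resulting readings are unbiased and have variance at most $|\mathcal J|\tau^2$.

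The experiment consists of $n$ independent *probes*. A probe picks $I,I'$, and each of these agents takes two independent readings of the candidates and of every anchor. Let $X_g,X'_g$ be the two differences between their readings of $g$. Then $\mathbb E[X_gX'_{g'}]=\langle g,g'\rangle$. Let $[g,g']$ be the median-of-means estimate from $24\kappa s$ batches, extended bilinearly to formal linear combinations.

A *shape* is a tuple $(p,m,b,u)$, where $p$ is a rate and $m,b,u\ge1$ are powers of two satisfying
$$b\le m\le d,\qquad mbu\le4d,\qquad pbu\le4.$$
It describes a difference spread over $b$ blocks of band $m$, with $u$ cells in each. Let $f_0$ be the smallest power of two that is at least $\min\{1,\kappa^4/b\}$. The *levels* of the shape are $f=f_0,2f_0,\dots,1$.

A *sweep* does the following $2\kappa$ times, independently, for every shape and level. It samples $fm$ blocks of band $m$ uniformly without replacement and runs the experiments in the table.

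| Experiment | Level | $\mathcal J$ | $s$ | $n$ | $\eta$ |
|---|---|---|---|---|---|
| local | $f=f_0$ | each sampled block separately | $u$ | $\kappa^{18}ub^2$ | $1/b$ |
| joint | $f>f_0$ | all sampled blocks together | $4fbu$ | $\kappa^{18}d$ | $f$ |

A candidate $g$ is *explained* if some $a$ with $\|a\|_2\le1$ satisfies
$$[g-\Gamma a,\,g-\Gamma a]\le2\eta\tau^2\ \ \text{(local)},\qquad \big|[g-\Gamma a,\,g_l]\big|\le2\eta\tau^2\ \text{ for all }l\ \ \text{(joint)}.$$

> **Algorithm 1: `Refine`$(G)$**
>
> 1. Start with no anchors.
> 2. Run a sweep with fresh data. If every candidate is explained, go to Step 5.
> 3. Pick an unexplained candidate $g$. Every $i\in G$ estimates $g(i)$ by median of means from $\lceil\kappa^4/\tau^2\rceil$ draws.
> 4. Sort these estimates and cut $G$ at every gap larger than $\tau/(4\kappa)$. If there is a cut, call `Refine` on each part and return the results. Otherwise, add $g$ to the anchors and go to Step 2.
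> 5. For each rate $p$ and nonempty block $E_j$, take $\lceil\kappa^2d/(j\tau^2)\rceil$ draws from uniformly random agents of $G$. For $z\in E_j$, estimate $\mathbb E[Y(z)]/p$ by median of means.
> 6. For each cell, keep the estimate with the smallest $j/p$ and clip it to $[0,1]$. Use $0$ if there is none. Return $G$ with this vector $\hat\theta$.

**From vectors to policies.** Let $\Pi$ be a set of deterministic Markov policies. A *$\zeta$-envelope* for $(G,\Pi)$ is a family of nonnegative vectors $\underline q^\pi_h$ such that
$$\underline q^\pi_h\le q^\pi_{i,h},\qquad \big\|(q^\pi_{i,h}-e^\zeta\underline q^\pi_h)_+\big\|_1\le\tau\qquad\text{for all } i\in G,\ \pi\in\Pi,\ h.\tag{3}$$
With known dynamics, take $\underline q=q$. Otherwise, Lemma 6 supplies initial groups and envelopes. We then run backward induction, calling `Refine` with $\mathcal Q=\{\underline q^\pi_h:\pi\in\Pi\}$ to estimate each Bellman backup.

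## 4 Main Results

Our first result describes the clustering component.

**Theorem 1 (Refinement without separation).** *With probability at least $1-\delta$, `Refine` partitions $G$ into groups, and the vector $\hat\theta$ returned for the group of any agent $i$ satisfies*
$$\max_{q\in\mathcal Q}\sum_zq(z)\,|\hat\theta(z)-\theta_i(z)|\le\kappa^{16}\tau.$$
*Each agent makes $\tilde O((1+d/N)/\tau^2)$ draws. The draws form $\tilde O(1)$ non-adaptive stages, each involving $\tilde O(d)$ distinct pairs $(F,p)$.*

**Discussion.** The routine need not recover the clusters. It leaves two clusters together only if their difference is small under every $q\in\mathcal Q$. This is why no separation parameter appears.

**Theorem 2 (Personalized policies).** *Under Assumption 1, Problem 1 can be solved with*
$$L=\tilde O\Big(\frac{1+SA/N}{\varepsilon^2}+\frac{S^2A}{\varepsilon}\Big).$$
*With known dynamics, the second term is absent.*

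**Theorem 3 (Regret).** *Under Assumption 1, there is an algorithm whose regret, with probability at least $1-\delta$, is*
$$\tilde O\Big(\sqrt{(SA+N)NL}+NS^4A\Big).$$
*With known dynamics, the second term is absent.*

**Discussion.** Standard instances with known dynamics match the leading terms. If all agents face the same $S$ equally likely $A$-armed bandits, then $NL=\Omega(SA/\varepsilon^2)$ is necessary. If two equal clusters have opposite best arms, detecting a swap of two agents requires $L=\Omega(1/\varepsilon^2)$. The same families give regret $\Omega(\sqrt{SANL}+N\sqrt L)$ for $L\ge1+SA/N$. Thus the leading term enjoys a linear speedup up to $N=SA$, and additional agents cannot improve it.

**Corollary 4 (Communication).** *Both algorithms use $\tilde O(1)$ rounds of communication.*

It is natural to hope that the lower-order terms are artifacts of the analysis. The last result shows that some such term is necessary.

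**Theorem 5 (No linear speedup at low accuracy).** *There are constants $c,C>0$ with the following property. Let $D$ be a power of two, let $N$ be even with $C\le N\le D$, and let $\varepsilon\le1/16$. Take $S=D+1$, $A=2$, $H=\log_2D+3$ and $\alpha=1/2$. Every algorithm that solves Problem 1 with $\delta=1/3$ needs*
$$L\ge\frac{c\,S}{\varepsilon\,N^{3/4}(\ln N)^{1/4}},$$
*even if the two clusters share their unknown dynamics.*

At $N=D$ and constant $\varepsilon$, the leading term of Theorem 2 is polylogarithmic, whereas about $S^{1/4}$ episodes are necessary.

**Proof sketch for Theorem 1.** An unexplained candidate lies outside the ellipsoid generated by the anchors, so few anchors are ever added. Suppose that a sweep explains everything. We decompose any remaining difference between clusters into a few profiles $\gamma$, each with a shape. Local experiments show that a sparse random subsample of $\gamma$ is close to a combination of anchors, although with large coefficients. Each joint experiment doubles the sampling fraction and improves the bound on the coefficients by a factor $\sqrt2$, at a small additive cost. At level $1$ the coefficients are small. Since anchors are small, so is $\gamma$.

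**Proof sketch for Theorem 5.** One hidden action sequence concentrates on a small set of states, where rewards are products of an agent sign and a state sign. The learner can notice this sequence only through repeated states. It can notice the signs only through cycles in the graph of agents and states. Below the stated budget, neither is likely to occur.

## 5 Conclusion

In clustered tabular RL, a linear speedup at high accuracy requires no separation between clusters. With unknown dynamics, it provably fails at low accuracy. Three questions remain open: (i) the exact lower-order term, (ii) the optimal dependence on $H$ and the cluster sizes, and (iii) the rate achievable in polynomial time.

## Appendix A: Basic Tools

**Conventions.** By the choice of $C_0$, $\kappa$ exceeds $H$, $1/\alpha$ and any required universal constant. It also exceeds the number of values in each dyadic range used below.

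In Appendices A–D, each basic probabilistic claim fails with probability $O(e^{-\kappa})$ given the past. There are $(\kappa SAN)^{O(1)}$ such claims, so all hold together with probability at least $1-\delta$. We work on this event. Outside it, the algorithm stops if it would exceed its budget.

We use the standard median-of-means bound (Lugosi and Mendelson, 2019). Given $n\ge8\lambda$ i.i.d. samples of variance at most $v$, the median of $8\lambda$ batch means has error at most $C\sqrt{v\lambda/n}$ with probability at least $1-e^{-\lambda}$. Steps 3 and 5 use $\lambda=\kappa$.

We also use a telescoping identity. For any functions $V_1,\dots,V_H$ and $V_{H+1}=0$, put $Q_{i,h}=r_{i,h}+P_{i,h}V_{h+1}$. Then
$$J_i(\pi)=V_1(x_1)+\sum_{h}\sum_{x,a}q^\pi_{i,h}(x,a)\big(Q_{i,h}(x,a)-V_h(x)\big).\tag{4}$$

**Lemma 6 (Envelopes).** *Let $\zeta\in(0,1]$. Using $\tilde O(S^2A/(\zeta^2\tau))$ episodes per agent, all with policies from $\Pi$, one can partition a group into groups and compute a $\zeta$-envelope for each.*

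*Proof.* Set $\zeta_0=\zeta/(5\kappa)$, $\omega=\zeta_0/H$, $\beta=\tau/\kappa^3$, $K=C\kappa/\omega^2$ and $n=\lceil6KS^2AH/\beta\rceil$.

*Individual models.* Each agent builds substochastic kernels $\hat P_1,\hat P_2,\dots$ in order. We omit its index for now. The first $h-1$ kernels define visitation vectors $\hat q^\pi_h$.

Choose a mixture over $\Pi$ whose estimated visitation $\hat\mu$ maximizes $\sum_z\ln\hat\mu(z)$. The sum runs over cells where some $\hat q_h^\pi$ is positive. First-order optimality gives
$$\sum_z\hat q^\pi_h(z)/\hat\mu(z)\le SA\qquad\text{for all }\pi\in\Pi.$$
Run this mixture for $n$ episodes, and let $\mu$ be its true visitation. *Keep* a transition $(z,x')$ if it is observed at least $K$ times. Let $\hat P_h(x'|z)$ be the empirical conditional frequency for kept transitions, and $0$ otherwise.

By Chernoff bounds, counts with mean at least $K/2$ are within a factor $e^{\omega/2}$ of their means, and all other counts are below $K$. Hence kept transitions are estimated within a factor $e^\omega$, and dropped ones satisfy $n\mu(z)P_h(x'|z)\le2K$.

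Multiplying along trajectories gives $\hat q^\pi_h\le e^{\zeta_0}q^\pi_h$. Likewise, the probability of reaching $z$ through kept transitions is at most $e^{\zeta_0}\hat q^\pi_h(z)$. The first dropped transition therefore occurs at step $h$ with probability at most
$$e^{\zeta_0}\sum_z\hat q^\pi_h(z)\frac{2KS}{n\mu(z)}\le e^{2\zeta_0}\frac{2KS^2A}{n}\le\frac\beta H.$$
Restoring the agent index and suppressing $\pi,h$, we obtain
$$\hat q_i\le e^{\zeta_0}q_i,\qquad \|(q_i-e^{\zeta_0}\hat q_i)_+\|_1\le\beta.\tag{5}$$

*Grouping.* Link $i$ and $j$ if $\|(\hat q_i-e^{2\zeta_0}\hat q_j)_+\|_1\le2\beta$ for all $\pi,h$, and the same holds with $i,j$ exchanged. By (5), each cluster is a clique. The connected components are therefore groups, and each has diameter at most $2k-1$. Composing the inequalities along a path and using $e^{4k\zeta_0}<3$, we get
$$\|(q_i-e^{4k\zeta_0}\hat q_j)_+\|_1\le12k\beta\tag{6}$$
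for all $i,j$ in a component.

Within a component, let $\underline q(z)$ be $e^{-\zeta_0}$ times the $\lceil\alpha N\rceil$-th smallest of the values $\hat q_j(z)$. Each of its clusters has a member at or above this order statistic, so (5) gives $\underline q\le q_i$. At least $\alpha N$ agents are at or below it, so coordinatewise
$$(q_i-e^\zeta\underline q)_+\le\frac1{\alpha N}\sum_j(q_i-e^{4k\zeta_0}\hat q_j)_+.$$
By (6), the right side has sum at most $12k\beta/\alpha\le\tau$. ∎

**Lemma 7 (Implementing draws).** *Let $\mathcal Q=\{\underline q_h^\pi:\pi\in\Pi\}$, and let the label be a fixed $[0,1]$-valued function of the reward and next state at step $h$. An agent can produce $t$ draws from $(F,p)$ using $O(t+\kappa S/\tau)$ episodes of a policy in $\Pi$. With known dynamics, $t$ episodes suffice.*

*Proof.* Choose $\pi$ with $\underline q^\pi_h\ge p$ on $F$. With known dynamics, run $\pi$ and retain a visited cell $z\in F$ with probability $p/q_h^\pi(z)$.

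Otherwise, first generate the selected cells of the $t$ draws, and then run $\pi$ for $\lceil8(t+\kappa/p)\rceil$ episodes. By Chernoff bounds, each $z\in F$ is selected at most $2(tp+\kappa)$ times and visited at least $4(tp+\kappa)$ times. Use the labels from its earliest visits. Successive labels at a cell can be generated in advance as an i.i.d. sequence. Hence the output is coupled exactly with ideal draws unless some cell runs short. ∎

## Appendix B: Proof of Theorem 1

We analyze one call on a group $G$. Suppose inductively that $R<\kappa$ and that every anchor has $\operatorname{osc}g_l\le\tau$. Lemma 9 closes this induction.

**Lemma 8 (Accuracy).** *In every experiment, all estimates used in the explanation rule satisfy*
$$|[g,g']-\langle g,g'\rangle|\le\kappa^{-8}\eta\,(\tau+\operatorname{osc}g)(\tau+\operatorname{osc}g').$$

*Proof.* Given $I,I'$, the variables $X_g$ and $X'_{g'}$ are independent. The conditional second moment of $X_g$ is at most $(\operatorname{osc}g)^2+2|\mathcal J|\tau^2$ for a candidate, and $(\operatorname{osc}g)^2+2\tau^2$ for an anchor. Both factors belong to a candidate only when $|\mathcal J|=1$. Thus
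$$\operatorname{Var}(X_gX'_{g'})\le4|\mathcal J|(\tau+\operatorname{osc}g)^2(\tau+\operatorname{osc}g')^2.$$

In both kinds of experiment, $|\mathcal J|s/n\le16\eta^2\kappa^{-18}$. For a joint experiment, this follows from $|\mathcal J|s=4f^2mbu\le16f^2d$. Apply the median-of-means bound with $\lambda=3\kappa s$. There are at most $(d+1)^s$ candidates, so a union bound over all required pairs leaves failure probability at most $e^{-\kappa}$. ∎

If $\|a\|_2\le1$, then $\tau+\sum_l|a_l|(\tau+\operatorname{osc}g_l)\le\kappa\tau$. The two statistics in the explanation rule therefore have errors at most
$$\kappa^{-8}\eta(\kappa\tau+\operatorname{osc}g)^2\ \ \text{(local)},\qquad 2\kappa^{-8}\eta\tau(\kappa\tau+\operatorname{osc}g)\ \ \text{(joint)}.\tag{7}$$
Consequently, every explained candidate admits an $a$ with $\|a\|_2\le1$ such that
$$\|g-\Gamma a\|\le2\tau/\sqrt b+\kappa^{-4}\operatorname{osc}g\qquad\text{(local)},\tag{8}$$
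$$|\langle g-\Gamma a,g_l\rangle|\le3f\tau(\tau+\operatorname{osc}g)\ \text{ for all }l\qquad\text{(joint)}.\tag{9}$$

**Lemma 9 (Termination).** *Step 4 never divides a cluster. Every anchor has oscillation at most $\tau$, and there are always fewer than $\kappa$ anchors.*

*Proof.* The estimates in Step 3 have error at most $\tau/(8\kappa)$. Estimates within a cluster thus differ by at most $\tau/(4\kappa)$, and no cut separates them. If there is no cut, consecutive distinct values of $g$ differ by at most $\tau/(2\kappa)$. There are at most $k$ values, so $\operatorname{osc}g\le\tau$.

Let $\Lambda=(\tau/d)^2\,\mathrm{Id}+\sum_lg_lg_l^\top$ act on the profile space. Suppose a candidate has $g^\top\Lambda^{-1}g\le1$. Put $v=\Lambda^{-1}g$, $a_l=\langle g_l,v\rangle$ and $e=(\tau/d)^2v$. Then
$$g=\Gamma a+e,\qquad\|a\|_2^2+(d/\tau)^2\|e\|^2=v^\top\Lambda v\le1.$$
By (2), $\operatorname{osc}g\le2\kappa\tau$, so both errors in (7) are at most $\eta\tau^2$. Also, $\|e\|^2$ and $|\langle e,g_l\rangle|$ are at most $\tau^2/d\le\eta\tau^2$. Hence $g$ is explained.

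Every new anchor therefore at least doubles $\det\Lambda$. This gives $2^R\le(1+Rd^2)^k$, which fails at $R=\kappa$. ∎

The next lemma is the main step. Let $O(z)=\max_{i,j\in G}|\theta_i(z)-\theta_j(z)|$.

**Lemma 10 (Certification).** *If a sweep explains every candidate, then $\sum_zq(z)O(z)\le\kappa^{15}\tau$ for all $q\in\mathcal Q$.*

*Proof.* Fix a maximizing $q$. It does not depend on the randomness of the sweep.

*Step 1: Reduction to one shape.* Cells with $q(z)<\tau/S$ or $O(z)<\tau$ contribute at most $2\tau$. Sort the remaining cells by three labels:

- the rate $p$ with $p\le q(z)<2p$;
- the band $m$ that contains the cell at this rate;
- an ordered pair of clusters attaining the maximum and minimum of $\theta_\cdot(z)$.

Intersect each resulting set with the blocks of its band, and call the nonempty intersections *pieces*. Sort its pieces further by the power of two $u$ with $u/2<\text{size}\le u$, and by the dyadic range of $\sum O(z)$ over the piece. This yields at most $\kappa^6$ classes.

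Fix a class with pieces $W_j\subseteq E_j$, and let $b$ be their number rounded up to a power of two. Their union is $p$-feasible and has more than $bu/4$ cells. By (1), $(p,m,b,u)$ is a shape. Define
$$\gamma_j(i)=p\sum_{z\in W_j}\theta_i(z),\qquad\gamma=\sum_j\gamma_j,\qquad\Delta=p\sum_j\sum_{z\in W_j}O(z).$$
Set $\gamma_j=0$ for the other blocks of the band.

All cells in the class have the same extremal clusters, so oscillations add. The pieces also have comparable oscillations. Therefore
$$\operatorname{osc}\gamma=\sum_j\operatorname{osc}\gamma_j=\Delta,\qquad\operatorname{osc}\gamma_j\le4\Delta/b,\qquad\sum_j\|\gamma_j\|^2\le4\Delta^2/b.$$
The class contributes at most $2\Delta$ to the sum in the lemma. It suffices to prove $\Delta\le36\kappa^8\tau$.

*Step 2: Good samples.* For a sample of $fm$ blocks, let $\gamma^f$ be $f^{-1}$ times the sum of the sampled $\gamma_j$. The variance formula for sampling without replacement gives
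$$\mathbb E\|\gamma^f-\gamma\|^2\le f^{-1}\sum_j\|\gamma_j\|^2\le4\Delta^2/(fb).$$
Put $\xi_f=4\Delta/\sqrt{fb}$ for $f<1$, and $\xi_1=0$. By Markov's inequality, with probability at least $1/2$ the sample contains at most $4fb$ pieces and satisfies $\|\gamma^f-\gamma\|\le\xi_f$.

One of the $2\kappa$ repetitions at each level is such a sample. Fix it. Then $\operatorname{osc}\gamma^f\le16\Delta$. Either $f_0=1$ or $f_0b\ge\kappa^4$, so
$$\sum_f\xi_f\le14\Delta/\kappa^2.\tag{10}$$
We will construct coefficients $a^f$ with $\|a^f\|_2\le12\kappa^2/\sqrt f$ and bound $e_f=\|\gamma-\Gamma a^f\|$.

*Step 3: The first level.* Each sampled piece is a candidate in a local experiment, with profile $\gamma_j/\sqrt{pu}$. Since $\sqrt{pu}\le2/\sqrt b$, (8) gives vectors $a_j$ with
$$\|a_j\|_2\le2/\sqrt b,\qquad\|\gamma_j-\Gamma a_j\|\le4\tau/b+\kappa^{-4}\operatorname{osc}\gamma_j.$$
Let $a^{f_0}$ be $f_0^{-1}$ times their sum. There are at most $4f_0b$ terms, and $f_0b\le2\kappa^4$. Hence $\|a^{f_0}\|_2\le8\sqrt b\le12\kappa^2/\sqrt{f_0}$, and
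$$e_{f_0}\le\xi_{f_0}+16\tau+16\Delta/\kappa^4.\tag{11}$$

*Step 4: Doubling.* Let $f>f_0$. The union of the sampled pieces is $p$-feasible and has at most $s=4fbu$ cells. It is therefore a candidate in the joint experiment. Its profile $g$ satisfies $\gamma^f=c_fg$, where $c_f=\sqrt{ps}/f\le4/\sqrt f$.

Multiply (9) by $c_f$. We obtain $a^f$ with $\|a^f\|_2\le4/\sqrt f$ such that $\rho=\gamma^f-\Gamma a^f$ obeys
$$|\langle\rho,g_l\rangle|\le3f\tau(c_f\tau+16\Delta)\le48\sqrt f\,\tau(\tau+\Delta)\quad\text{for all }l.$$
Now write
$$\rho=(\gamma^f-\gamma)+(\gamma-\Gamma a^{f/2})+\Gamma(a^{f/2}-a^f).$$
Since $R<\kappa$, we have $\|a^{f/2}-a^f\|_1\le21\kappa^{5/2}/\sqrt f$. When we take the inner product of the last display with $\rho$, the factors $\sqrt f$ cancel:
$$\|\rho\|^2\le(\xi_f+e_{f/2})\|\rho\|+\kappa^4\tau(\tau+\Delta).$$
Solving this inequality and using $e_f\le\xi_f+\|\rho\|$ gives
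$$e_f\le e_{f/2}+2\xi_f+\kappa^2\sqrt{\tau(\tau+\Delta)}.\tag{12}$$

*Step 5: The last level.* At $f=1$, we have $\|\Gamma a^1\|\le12\kappa^{5/2}\tau\le\kappa^3\tau$. There are at most $\kappa$ levels. Combining (2) with (10)–(12),
$$\frac\Delta\kappa\le\|\gamma\|\le(\kappa^3+16)\tau+\frac{16\Delta}{\kappa^4}+\frac{28\Delta}{\kappa^2}+\kappa^3\sqrt{\tau(\tau+\Delta)}.$$
If $\Delta\ge\tau$, this implies $\Delta/(2\kappa)\le3\kappa^3\sqrt{\tau\Delta}$. In either case, $\Delta\le36\kappa^8\tau$. ∎

**Accuracy of the pooled estimate.** Let $\bar\theta$ be the average of $\theta_i$ over $G$. In Step 5 of Algorithm 1, $Y(z)/p$ has mean $\bar\theta(z)$ and variance at most $1/p$. The estimate from block $E_j$ therefore has error at most $\tau\sqrt{j/(pd)}$.

Fix $q\in\mathcal Q$. Sort the cells with $q(z)\ge\tau/S$ by rate and band, as above. By (1), each resulting set has at most $\sqrt{d/(mp)}$ cells. Its contribution to $\sum_zq(z)|\hat\theta(z)-\bar\theta(z)|$ is at most
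$$2p\cdot\sqrt{d/(mp)}\cdot\tau\sqrt{2m/(pd)}\le3\tau.$$
There are at most $\kappa^2$ such sets, and the other cells contribute at most $\tau$. Since $|\bar\theta(z)-\theta_i(z)|\le O(z)$, Lemma 10 gives total error at most $\kappa^{16}\tau$.

**Cost.** By Lemma 9, there are at most $2k-1$ calls, each with at most $\kappa$ sweeps. For one shape and repetition, the local experiments use
$$f_0m\cdot\kappa^{18}ub^2=\kappa^{18}(f_0b)(mbu)\le8\kappa^{22}d$$
probes, and the joint experiments use at most $\kappa^{19}d$. A sweep thus has $\tilde O(d)$ probes, each with $\tilde O(\tau^{-2})$ draws.

Agents are chosen uniformly from a group of size at least $\alpha N$. By a Chernoff bound, each takes part in $\tilde O(1+d/N)$ probes. Step 3 costs $\tilde O(\tau^{-2})$ draws per agent, and Step 5 spreads $\tilde O(d/\tau^2)$ draws uniformly over the group.

Each sweep, and each execution of Step 3 or Step 5, is non-adaptive. Its draws come only from blocks, anchors or the selected candidate, of which there are $\tilde O(d)$. This proves Theorem 1. ∎

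## Appendix C: Proof of Theorem 2

Let $\Pi$ contain all deterministic Markov policies. Obtain groups and $1$-envelopes from Lemma 6. With known dynamics, use the single group $[N]$ and $\underline q=q$.

Set $V_{H+1}=0$. For $h=H,\dots,1$, call `Refine` on each current group with label
$$y=\frac{\text{reward}+V_{h+1}(\text{next state})}{H-h+1}.$$
Each returned group sets $\hat Q_h=(H-h+1)\hat\theta$ and $V_h(x)=\max_a\hat Q_h(x,a)$, and lets $\hat\pi_h$ be greedy. It inherits the envelope and all previously computed quantities. By induction $V_h\in[0,H-h+1]$, so the labels lie in $[0,1]$.

Fix agent $i$ and its final functions $V_h$. By Theorem 1 and (3), every $\pi\in\Pi$ satisfies
$$\sum_zq^\pi_{i,h}(z)|\hat Q_h(z)-Q_{i,h}(z)|\le H(3\kappa^{16}\tau+\tau)\le4H\kappa^{16}\tau.$$
We have $\hat Q_h(x,a)\le V_h(x)$, with equality for the greedy action. Applying (4) to an optimal policy and to $\hat\pi$ gives
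$$J_i^*-J_i(\hat\pi)\le8H^2\kappa^{16}\tau\le\varepsilon.$$

In each stage, an agent serves all draws from a given pair $(F,p)$ together. By Theorem 1 and Lemma 7, it uses $\tilde O((1+d/N)/\tau^2+dS/\tau)$ episodes. Lemma 6 adds $\tilde O(S^2A/\tau)$. Both terms of order $1/\tau$ are absent with known dynamics. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 4

We use epochs with accuracy $\varepsilon=H2^{-l}$ for $l=1,2,\dots$, and $\tau=\varepsilon/\kappa^{20}$. Each group has an active set $\Pi$ of deterministic policies and plays only those. An agent with no assignment plays any active policy.

We maintain the following invariant at the start of each epoch. For every member of the group, $\Pi$ contains an optimal policy, and all policies in $\Pi$ are $8\varepsilon$-optimal. Initially there is one group, and all deterministic Markov policies are active.

*Reference values.* Apply Lemma 6 with $\zeta=1/(\kappa^6S)$. Write $\underline q^\pi_h(x)=\sum_a\underline q^\pi_h(x,a)$, and define the seminorm
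$$|V|=\max_{\pi\in\Pi,\,h}\sum_x\underline q^\pi_h(x)|V_h(x)|.$$
For each $(h,x)$, let $\pi_{h,x}\in\Pi$ maximize $\underline q^\pi_h(x)$, and call the maximum $\varphi_h(x)$. Each agent runs $\pi_{h,x}$ for $n=\lceil1/(S\varepsilon^2)\rceil$ episodes. Let $\hat V_{i,h}(x)$ be its average return from $(h,x)$, or $0$ if there are no visits.

For $\varphi_h(x)>0$, this estimates the value of $\pi_{h,x}$ at $(h,x)$ within $3H\sqrt{\kappa/(n\varphi_h(x))}$. The claim follows from Chernoff and Hoeffding bounds when $n\varphi_h(x)\ge8\kappa$, and it is trivial otherwise.

That value is within $8\varepsilon/\varphi_h(x)$ of the optimal value $V^*_{i,h}(x)$. Otherwise, switching to an optimal policy at $(h,x)$ would improve $\pi_{h,x}$ by more than $8\varepsilon$. By Cauchy–Schwarz,
$$|\hat V_i-V_i^*|\le3H\sqrt{\kappa S/n}+8S\varepsilon\le\kappa^2S\varepsilon.$$

Within each group, link $i,j$ when $|\hat V_i-\hat V_j|\le2\kappa^2S\varepsilon$, and split into connected components. Clusters are cliques, so the components are groups of diameter at most $2k-1$. Each component adopts the estimate $V$ of one member. Then $|V-V_i^*|\le5\kappa^3S\varepsilon$ for all its members.

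Define $Q_{i,h}$ from $V$ as in (4). For an active policy, the expected optimality gaps $V^*_{i,h}-Q^*_{i,h}$ sum to at most $8\varepsilon$. The triangle inequality, with (3) applied at step $h+1$, gives
$$\sum_{x,a}\underline q^\pi_h(x,a)|Q_{i,h}(x,a)-V_h(x)|\le8\varepsilon+4|V-V_i^*|+H\tau\le\kappa^4S\varepsilon.\tag{13}$$
With known dynamics, skip all of this and take $\underline q=q$ and $V=0$.

*Evaluation and elimination.* For each $h$, call `Refine` on the current groups with label $(\text{reward}+V_{h+1}(\text{next state}))/(H+1)$. Put $\hat Q_h=(H+1)\hat\theta$. Define $\hat J(\pi)$ by (4), with $\underline q,\hat Q$ in place of $q_i,Q_i$.

By (3), $q^\pi_{i,h}-\underline q^\pi_h$ is nonnegative and is at most $2\zeta\underline q^\pi_h$ plus a nonnegative vector of sum at most $\tau$. Theorem 1 and (13) then give
$$|\hat J(\pi)-J_i(\pi)|\le H\big[(H+1)\kappa^{16}\tau+2\zeta\kappa^4S\varepsilon+(H+1)\tau\big]\le\varepsilon.$$
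With known dynamics, only the first term in the bracket is present.

Discard the policies with $\hat J(\pi)<\max_{\pi'\in\Pi}\hat J(\pi')-2\varepsilon$. Optimal policies survive, and all survivors are $4\varepsilon$-optimal. This restores the invariant for the next epoch.

*Regret.* An epoch takes $\tilde O((1+d/N)/\varepsilon^2+S^4A/\varepsilon)$ rounds, where the second term is absent with known dynamics. Each round costs at most $8N\varepsilon$.

Let $\varepsilon_*=\sqrt{(1+d/N)/L}$. Once $\varepsilon\le\varepsilon_*$, stop refining and play active policies. Summing over the epochs gives regret
$$\tilde O\Big(\frac{N+d}{\varepsilon_*}+NS^4A\Big)+8NL\varepsilon_*=\tilde O\Big(\sqrt{(d+N)NL}+NS^4A\Big).$$
This proves Theorem 3.

Agents compute their individual models and reference values locally. There are $\tilde O(1)$ grouping steps and $\tilde O(1)$ non-adaptive stages, each requiring $O(1)$ exchanges with the server. The same holds in Appendix C, which proves Corollary 4. ∎

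## Appendix E: Proof of Theorem 5

**Parameters.** Fix a small constant $c_1>0$, and then take the lower limit $C$ on $N$ sufficiently large. Set
$$\ell=\Big\lceil\frac{c_1D}{(N^3\ln N)^{1/4}}\Big\rceil,\quad\lambda=\frac{N\ell}D,\quad w=\Big\lfloor\frac N{64\lambda^2}\Big\rfloor,\quad n=\lceil20\lambda\rceil,\quad j_0=\lceil2\ln N\rceil.$$
Since $D\ge N$, $\lambda$ lies between $c_1(N/\ln N)^{1/4}$ and twice this value. It follows that
$$\lambda\ge1,\quad 1\le w\le\frac D{64},\quad\lambda\frac{\ell w}D\le\frac1{64},\quad\frac{n^2j_0}w\le\frac1{100},\quad Ne^{-\ell/2}\le\frac1{100}.\tag{14}$$
For the fourth inequality, note that $n^2j_0/w=O(\lambda^4\ln N/N)=O(c_1^4)$. We show that $L\le\ell/(128\varepsilon)$ is insufficient.

**Instance.** With probability $16\varepsilon$, an episode enters a deterministic binary tree with $D$ leaves. Otherwise it enters a sink with no reward. From a leaf, it moves to a uniformly random terminal state in $[D]$. The exception is one leaf $a^*$, which leads to a uniformly random state of a set $U\subseteq[D]$ of size $w$. Both $a^*$ and $U$ are chosen uniformly.

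Pair up the agents. Give the two members of pair $j$ the signs $\sigma_j$ and $-\sigma_j$, and give each $x\in U$ a sign $\chi_x$. All $\sigma_j$ and $\chi_x$ are independent and uniform.

Rewards occur only at terminal states, where the actions are $\pm1$. At $x\in U$, the reward is $1$ if the action equals the agent's sign times $\chi_x$, and $0$ otherwise. Outside $U$, it is a fair coin. There are two equal clusters with common dynamics. A visit by pair $j$ to $x\in U$ reveals exactly the label $\sigma_j\chi_x$.

The optimal value is $16\varepsilon$. A policy that selects $a^*$ with conditional probability at most $1/2$ has value at most $16\varepsilon(3/4+w/(2D))<15\varepsilon$. A successful learner therefore identifies $a^*$.

Abort the learner just before any pair enters the tree for the $(\ell+1)$-st time, or $a^*$ is visited for the $(n+1)$-st time. We compare the joint laws of $a^*$ and the stopped transcript in three worlds:

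- World 2 is the instance above.
- World 1 has the same dynamics, but all terminal rewards are fair coins.
- World 0 is World 1, except that $a^*$ also leads to a uniform state in $[D]$.

**World 0.** Each pair enters the tree at most $\ell/4$ times in expectation. By a Chernoff bound, some pair exceeds $\ell$ entries with probability at most $Ne^{-\ell/2}\le1/100$.

Without the second abort rule, the transcript is independent of $a^*$ and contains at most $\lambda D/2$ leaf visits. By Markov's inequality, that rule fires with probability at most $1/40$. The learner guesses $a^*$ with probability at most $1/D$.

**World 1 versus World 0.** Only the first $n$ transitions from $a^*$ can differ. Conditional on being distinct, their destinations form a uniform tuple of distinct states in both worlds, after averaging over $U$. The total variation distance is therefore at most $n^2/w\le1/100$.

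**World 2 versus World 1.** Condition on $a^*$ and $U$. Form a bipartite multigraph between the pairs and $U$, with one edge for each visit to a state in $U$. Flipping all signs in a connected component preserves the observed labels. The label of a new edge between different components is therefore uniform given the past. The two worlds can thus be coupled until a cycle appears, where a double edge counts as a cycle.

We bound the probability of a cycle in World 1. Generate in advance $\ell$ uniform terminal states for each pair, to be used at leaves other than $a^*$. Let $\mathcal B$ be the graph of all these samples that lie in $U$.

The expected number of cycles in $\mathcal B$ through $j$ states is at most $(wN\ell^2/D^2)^j\le64^{-j}$. Thus $\mathcal B$ has a cycle with probability at most $1/63$.

A component of $\mathcal B$ with at least $j$ states contains a tree, rooted at a state, with exactly $j$ states and at most $j-1$ pairs. There are at most $16^j$ rooted plane trees of this size. Count their embeddings from the root downward, using distinct samples for distinct edges:

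- The root has $w$ choices.
- An edge from a state to a pair contributes an expected factor of at most $N\ell/D=\lambda$.
- An edge from a pair to a state contributes at most $\ell w/D$.

By (14), the expected number of these trees is at most $w\,16^j\,64^{-(j-1)}$. At $j=j_0$, this is below $1/100$.

Suppose now that $\mathcal B$ is a forest whose components have fewer than $j_0$ states. Add the edges from visits to $a^*$ in order. At the $t$-th visit, the component of the visiting pair is a union of at most $t$ components of $\mathcal B$. The new state is uniform on $U$, independently of $\mathcal B$ and the past. It closes a cycle with probability at most $tj_0/w$. Summing over $t\le n$ gives at most $1/100$.

**Conclusion.** In World 2, the probability that the learner aborts or identifies $a^*$ is at most
$$\frac4{100}+\frac1{40}+\frac1{63}+\frac1D<\frac12.$$
Success implies one of these two events. Hence the learner fails with probability greater than $1/2$ on some fixed instance. ∎
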